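# Exact Nash Strategies for Assets Defending Differential Games with Private States and Detectable Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear-quadratic-Gaussian defending assets differential game of Huang, Chen and Zhu, in which each player knows its own state and pays a price $O$ to observe the opponent's. We assume that the full-information Riccati equation is solvable on the horizon. For schedules announced in advance, we show that the certainty-equivalent controls proposed for this game are in general not Nash, and we find the correct value. Our main result removes the announcement. Both players may time their observations adaptively and at random, and a player learns of an observation only when it is made. For every $O>0$ we construct an exact saddle point against all replies of finite expected expenditure. Under a nondegeneracy condition on the noise, its number of observations is an explicit multiple of $O^{-1/2}$, with bounded mean error as $O\to0$. Under the same condition, the game with undetectable observations is solved up to an error of order $O^{3/2}$. An example shows that every fixed schedule can be strictly suboptimal.

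## I. Introduction

An autonomous vehicle that guards a ship or a convoy knows its own position much better than the intruder's. A radar or sonar fix is costly, and the intruder can often tell that one has been taken. Such encounters are modeled by defending assets differential games (DADG), whose linear-quadratic version with free information is treated in [2]. Huang, Chen and Zhu [1] studied a noisy version with a price $O$ per observation. Their Theorem 1 asserts that certainty-equivalent controls are Nash when both schedules are known in advance. Their Theorem 2 gives existence of optimal schedules, first-order conditions, and a bound of order $1/O$ on the number of observations.

Games with costly observations go back to Olsder [3] and were developed in continuous time in [4], [5]. Maity [6] treats a deterministic game in which only the pursuer's sensing is limited. He notes the dilemma of an evader who does not know when it will next be seen. Aggarwal, Başar and Maity [7] compute a best response to a fixed opponent, and list saddle points under one-sided or two-sided sensing limits as open. In [8] they study a shared state, with past sampling times known to both players and schedules restricted to a Bernoulli family. Guan, Shames and Summers [9] allow fixed noisy sensors but approximate each player's belief about the other's estimate. We know of no published exact solution of the DADG with unrestricted observation policies.

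This paper makes three contributions.

1. We correct Theorem 1 of [1]. An observed player generally gains by steering the part of its state that the opponent has not seen (Theorem 1).
2. We replace advance knowledge of the schedules by knowledge of past observation times, and solve the joint control and observation game exactly (Theorem 2). The price is arbitrary, the noise may be degenerate, and the state weights may be indefinite.
3. We improve the order $1/O$ to $O^{-1/2}$. Under a nondegeneracy condition we determine the number of observations up to a bounded error (Theorem 3), and we remove all knowledge of the opponent's observation times at a loss of order $O^{3/2}$ (Theorem 4).

Several ideas come from earlier work. The splitting into a common estimate and private deviations is used for cooperative control in [10], [11]. The Riccati equation for a deviation between two given samples appears, without noise, in [6], and has its roots in sampled-data $H^\infty$ control [12]. Our recursion is of Shapley's type [13], as in recursive inspection games [14], and we solve it by the classical iteration for monotone concave operators [15]. Square-root sampling densities are familiar from inspection scheduling [16].

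Section II formulates the game, Section III gives the results, and Section IV treats an example. The longer proofs are in the Appendix.

### A. Notation

A prime denotes transposition, and $|\cdot|$ is the Euclidean or Frobenius norm. The opponent of $p\in\{a,d\}$ is $\bar p$. We write $X\lesssim Y$ if $X\le\kappa Y$ for a constant $\kappa$ that depends on the model but not on $O$ or the strategies. A *schedule* is a finite set $\{t_1<\dots<t_N\}\subset(0,T)$. We put $t_0=0$ and $t_{N+1}=T$, and call the intervals $[t_i,t_{i+1}]$ its *gaps*.

## II. Defending an Asset with Online Observations

The attacker $a$ and the defender $d$ obey
$$dx_p=(A_px_p+B_pu_p)\,dt+C_p\,dw_p,\qquad 0\le t\le T,\tag{1}$$
where $w_a,w_d$ are independent standard Wiener processes. The initial value $x_0$ of $x=(x_a,x_d)$ is known to both. The attacker minimizes, and the defender maximizes,
$$J=\mathbb E\Big[\int_0^T\big(|u_a|^2-|u_d|^2+\phi(t,x)\big)dt+\phi_f(x(T))+ON_a-ON_d\Big].\tag{2}$$
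Here $O>0$, and $N_p$ counts the times at which $p$ observes $x_{\bar p}$. The state costs are
$$\phi=x'Qx+2q(t)'x+q_0(t),\qquad \phi_f=x'Q_fx+2q_f'x+q_{0f},$$
with $Q,Q_f$ symmetric and $q,q_0$ continuous. The DADG of [1] has $\phi_f=\omega_a|x_a-x_s(T)|^2-\omega_d|x_d-x_a|^2$ and a running cost of the same form, where $x_s$ is the known trajectory of the asset.

Put $A=\operatorname{diag}(A_a,A_d)$, $C=\operatorname{diag}(C_a,C_d)$ and $S=\operatorname{diag}(-B_aB_a',B_dB_d')$. As in [1], we assume throughout that
$$-\dot K=A'K+KA+Q+KSK,\qquad K(T)=Q_f\tag{3}$$
has a solution on $[0,T]$. Its blocks are $K_{aa},K_{ad},K_{da},K_{dd}$. This class of games is invariant under exchanging the players and negating $J$, so statements about one player transfer to the other.

Each player has an independent private random seed $\xi_p$, and we set $\mathcal F^p_t=\sigma(\xi_p,\ w_p(r):r\le t)$. A player's own state and control reveal $C_pw_p$, and the rest of $w_p$ is independent noise that a seed could simulate.

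In the **online game**, a player is alerted at the moment it is observed. Both players therefore know the *record* of past observations: their times, who made them, and the values seen. A strategy $\gamma_p$ assigns, measurably, two objects to each record whose last time is $s$ (with $s=0$ for the empty record):

- an $\mathcal F^p$-progressive control on $[s,T]$;
- an $\mathcal F^p$-stopping time in $(s,T]$, at which $p$ will observe unless the opponent does so earlier. The value $T$ means no observation.

In a tie both players observe. The play is built by induction on the record.

In the **announced game**, which is the one analyzed in [1], the players first choose schedules $\mathcal T_a,\mathcal T_d$, and these are revealed before play. In the **covert game** there are no alerts, so a strategy may use only its owner's part of the record.

The *expenditure* of $p$ is $N_p+\int|u_p|^2dt$. If its observations accumulate or its control ceases to be square integrable, the play stops and its expenditure is infinite. A *reply* to $\gamma_a$ is a defender strategy whose expected expenditure against $\gamma_a$ is finite. We say that $\gamma_a$ *guarantees* $V$ if, for every reply, the attacker's expected expenditure is also finite and $J\le V$. The definitions for the defender are symmetric. A *saddle point*, or Nash pair, with value $V$ is a pair of mutual replies that both guarantee $V$.

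## III. Theoretical Results

Let $-\dot b=(A+SK)'b+q$ with $b(T)=q_f$, and put $y=Kx+b$. The value of the game with free information is
$$J_0=x_0'K(0)x_0+2b(0)'x_0+q_{0f}+\int_0^T\big(q_0+b'Sb+\operatorname{Tr}(C'KC)\big)dt .$$
When both expected expenditures are finite, Itô's formula for $x'Kx+2b'x$ gives, as in [1, Lemma 1],
$$J=J_0+\mathbb E\Big[\int_0^T\big(|u_a+B_a'y_a|^2-|u_d-B_d'y_d|^2\big)dt+ON_a-ON_d\Big].\tag{4}$$

### A. The Nash Control Strategies for Announced Schedules

Both players can compute from the record the process $z=(z_a,z_d)$ defined by
$$\dot z=Az+S(Kz+b),\quad z(0)=x_0,\quad z_p\text{ is reset to }x_p\text{ whenever }p\text{ is observed}.\tag{5}$$
Player $p$ thus knows its *deviation* $e_p=x_p-z_p$. Without loss of generality, write the controls as
$$u_a=-B_a'(K_{aa}x_a+K_{ad}z_d+b_a)+v_a,\qquad u_d=B_d'(K_{da}z_a+K_{dd}x_d+b_d)+v_d.\tag{6}$$
Define
$$F_a=A_a-B_aB_a'K_{aa},\quad F_d=A_d+B_dB_d'K_{dd},\quad L_a=B_d'K_{da},\quad L_d=B_a'K_{ad},$$
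and let $\Phi_p$ be the transition matrix of $F_p$. The subscripts on these matrices, and on the functions built from them below, refer to the player being *observed*.

**Lemma 1.** *The deviation $e_p$ is reset to zero when $p$ is observed, and otherwise satisfies*
$$de_p=(F_pe_p+B_pv_p)\,dt+C_p\,dw_p.\tag{7}$$
*If both expected expenditures are finite, then*
$$J=J_0+G_d-G_a+2\,\mathbb E\int_0^T(v_a'L_de_d+v_d'L_ae_a)\,dt,\tag{8}$$
*where $G_p=\mathbb E\big[\int_0^T(|L_pe_p|^2-|v_p|^2)dt+ON_{\bar p}\big]$.*

*Proof.* Subtracting (5) from (1) gives (7). Integrating each $z_p$ from its last reset and using Gronwall's inequality gives
$$|z(t)|\lesssim1+\sup_{r\le t}|x(r)|,\tag{9}$$
whatever the number of resets. Hence $e_p$ and $v_p$ are square integrable. Now substitute $u_a+B_a'y_a=v_a+L_de_d$ and $u_d-B_d'y_d=v_d-L_ae_a$ into (4). ∎

We next show that either player alone can eliminate the last term of (8).

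A *plan from $s$* for player $p$ is a process $v$ on $[s,T]$ with $\mathbb E\int|v|^2<\infty$ that depends causally on the increments of $w_p$ after $s$, and on an independent seed. Let $e$ solve (7) under $v$, with $e(s)=0$ and no resets, and put
$$R_p(s,t;v)=\mathbb E\int_s^t\big(|L_pe|^2-|v|^2\big)dr .$$
A plan is *centered* if $\mathbb Ev=0$, in which case $\mathbb Ee=0$. Any plan can be centered without changing $R_p$: replace $v(w)$ by $\chi v(\chi w)$, where $\chi$ is an independent fair sign.

A *renewal strategy* consists of a random schedule with $\mathbb EN_p<\infty$, drawn privately at time $0$, and a measurable family $(v^s)$ of centered plans with $\sup_s\mathbb E\int|v^s|^2<\infty$. At time $s=0$, and at each time $s$ when it is observed, the player starts the plan $v^s$ in (6) with a fresh independent seed.

**Lemma 2.** *Let the attacker use a renewal strategy, and let $\tau_1<\tau_2<\cdots$ be the observation times of any reply. Then the attacker's expected expenditure is finite, and*
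$$J=J_0+G_d-G_a,\qquad G_a=\mathbb E\Big[\sum_{j=0}^{N_d}R_a(\tau_j,\tau_{j+1};v^{\tau_j})+ON_d\Big],\tag{10}$$
*where $\tau_0=0$ and $\tau_{N_d+1}=T$. Any two renewal strategies are replies to each other.*

*Proof.* Number the attacker's successive plans $0,1,\dots$. Enlarge the filtration of $w_a$ at time $0$ by $w_d$, $\xi_d$, the attacker's schedule, and the seeds of plans $0,\dots,j-1$. Then $\tau_j$ is a stopping time. Let $\mathcal G_j$ be the $\sigma$-field at $\tau_j$. By the strong Markov property, the noise and the seed that drive plan $j$ are independent of $\mathcal G_j$. Therefore
$$\mathbb E\int|v_a|^2\le(1+\mathbb EN_d)\sup_s\mathbb E\int|v^s|^2<\infty .$$
By (6), (9) and Gronwall's inequality, $\mathbb E\sup|x|^2<\infty$, so $u_a$ is square integrable. If both players use renewal strategies, the displayed bound holds for both $v_a$ and $v_d$, and the same argument applies.

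During $(\tau_j,\tau_{j+1})$ the record grows only by alerts. Their times are $\mathcal G_j$-measurable, and their values are the defender's own states. Hence $\tau_{j+1}$ is $\mathcal G_j$-measurable, and so are the paths of $u_d,x_d,z,e_d,v_d$ on $[\tau_j,\tau_{j+1})$. Given $\mathcal G_j$, the pair $(v_a,e_a)$ on this interval is that of the centered plan $v^{\tau_j}$. Thus the cross terms in (8) have conditional mean zero, and the integral of $|L_ae_a|^2-|v_a|^2$ has conditional mean $R_a(\tau_j,\tau_{j+1};v^{\tau_j})$. Square integrability allows us to sum over $j$. ∎

Put $c_p(s,t)=\sup_vR_p(s,t;v)\in[0,\infty]$ and
$$c_p^0(s,t)=R_p(s,t;0)=\iint_{s\le r_1\le r_2\le t}|L_p(r_2)\Phi_p(r_2,r_1)C_p|^2\,dr_1dr_2 .$$
Call $[s,t]$ *regular for $p$* if
$$-\dot M_p=F_p'M_p+M_pF_p+L_p'L_p+M_pB_pB_p'M_p,\qquad M_p(t)=0\tag{11}$$
is solvable on $[s,t]$. In that case Itô's formula for $e'M_pe$ gives
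$$R_p(s,t;v)=c_p(s,t)-\mathbb E\int_s^t|v-B_p'M_pe|^2dr,\qquad c_p(s,t)=\int_s^t\operatorname{Tr}(C_p'M_pC_p)\,dr.\tag{12}$$
The coefficients of (11) are bounded. Hence there is $h_0>0$ such that every interval of length $h\le h_0$ is regular, with
$$|M_p|\lesssim h,\qquad c_p\lesssim h^2,\qquad 0\le c_p-c_p^0\lesssim h^4.\tag{13}$$
For the last bound, deleting the quadratic term in (11) changes $M_p$ by $\lesssim h^3$ and turns $c_p$ into $c_p^0$.

For a schedule $\mathcal T$ with $N$ points, let $f_p(\mathcal T)=\sum_{i=0}^Nc_p(t_i,t_{i+1})+ON$.

**Theorem 1.** *Suppose that $\mathcal T_a,\mathcal T_d$ are announced and that $f_d(\mathcal T_a)$ and $f_a(\mathcal T_d)$ are finite. Each player can guarantee*
$$\bar J=J_0+f_d(\mathcal T_a)-f_a(\mathcal T_d)$$
*to within any $\eta>0$. If the gaps of $\mathcal T_{\bar p}$ are regular for $p$, for both $p$, then (6) with $v_p=B_p'M_pe_p$ is a saddle point $(\bar\gamma_a,\bar\gamma_d)$, where (11) is solved on each gap. In that case every reply $\gamma_d$ to $\bar\gamma_a$ satisfies*
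$$J(\bar\gamma_a,\gamma_d)=\bar J-\mathbb E\int_0^T|v_d-B_d'M_de_d|^2dt.\tag{14}$$

*Proof.* On each gap of $\mathcal T_d$, let the attacker use a centered plan that nearly attains $c_a$. By Lemma 2, $J=J_0+G_d-G_a$ and $G_a\ge f_a(\mathcal T_d)-\eta$. On each gap of $\mathcal T_a$, the defender's $v_d$ is a plan, whose seed consists of all inputs other than the new increments of $w_d$. So $G_d\le f_d(\mathcal T_a)$. In the regular case the stated feedback is centered and attains $c_a$, and (12) gives (14). The defender's claims follow by symmetry. ∎

**Remark 1.** The defender's law in [1, Theorem 1] corresponds to $v_d=L_a(\hat x_a-z_a)$, where the estimate $\hat x_a$ solves an ordinary differential equation between observations. This $v_d$ has finite variation. Suppose the gaps are regular and the pair of [1] is a saddle point. All strategies involved are affine, so the two saddle points are interchangeable, and (14) forces $v_d=B_d'M_de_d$. Within a gap, the right side has quadratic variation $\int|B_d'M_dC_d|^2dt$. Hence the pair of [1] is not Nash unless $B_d'M_dC_d\equiv0$. The proof in [1] fails where the defender's expectation of the attacker's estimate is replaced by $x_d$.

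**Corollary 1.** *Each $f_p$ attains a finite minimum $\bar W_p$. By announcing a minimizer of $f_{\bar p}$, player $p$ can guarantee $J_0+\bar W_d-\bar W_a$ to within any $\eta>0$. If both gaps next to a point $t_i$ of a minimizer of $f_p$ are regular, then under the feedback $v_p=B_p'M_pe_p$,*
$$\mathbb E|L_p(t_i)e_p(t_i^-)|^2=\operatorname{Tr}\big(C_p'M_p(t_i^+)C_p\big).$$

*Proof.* By (13) the infimum is finite, so $N$ is bounded along a minimizing sequence. By (22) in Appendix A, $c_p$ is a supremum of continuous functions and hence lower semicontinuous. Compactness gives a minimizer, since merging points only saves their price. The guarantee follows from the proof of Theorem 1, which yields $G_a\ge\bar W_a-\eta$ even if $f_a(\mathcal T_d)=\infty$.

Regularity is an open condition, and $\partial_sc_p=-\operatorname{Tr}(C_p'M_p(s)C_p)$. The derivative of $M_p$ with respect to its terminal time $t$ solves the homogeneous Lyapunov equation for $F_p+B_pB_p'M_p$, with terminal value $L_p(t)'L_p(t)$. So $\partial_tc_p=\mathbb E|L_p(t)e_p(t^-)|^2$, and stationarity in $t_i$ gives the formula. ∎

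### B. The Nash Strategies of the Online Game

The observed player must now steer without knowing when it will next be seen. For continuous $W\ge0$ on $[0,T]$, define
$$(\mathcal B_pW)(s)=\sup_v\min_{s\le t\le T}\Big[R_p(s,t;v)+\big(O+W(t)\big)\mathbf 1_{\{t<T\}}\Big],\tag{15}$$
where $v$ ranges over plans from $s$.

**Lemma 3.** *The iterates $\mathcal B_p^n0$ converge uniformly, at a geometric rate, to the unique continuous nonnegative fixed point $W_p$, and $W_p(T)=0$. Put $g_p(t)=O\mathbf 1_{\{t<T\}}+W_p(t)$. There are measurable families of probability laws $\mu_p^s$ on $(s,T]$ and of centered Gaussian plans $v_p^s$, with $\sup_s\mathbb E\int|v_p^s|^2<\infty$, such that*
$$\int\big[R_p(s,r;v)+g_p(r)\big]\mu_p^s(dr)\ \le\ W_p(s)\ \le\ R_p(s,t;v_p^s)+g_p(t)\tag{16}$$
*for all $s<T$, all plans $v$ from $s$, and all $t\in[s,T]$.*

The proof is in Appendix A.

**Theorem 2.** *Let $O>0$. Let $\gamma_p^*$ be the renewal strategy whose plans are $v_p^s$ and whose observation times form a Markov chain with transition laws $\mu_{\bar p}^s$, started at $0$ and stopped at $T$. Then $(\gamma_a^*,\gamma_d^*)$ is a saddle point of the online game, with value*
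$$V=J_0+W_d(0)-W_a(0).$$

*Proof.* Let $0=\sigma_0<\sigma_1<\cdots$ be the attacker's chain. Take $v=0$ on the left of (16) and sum along the chain. Also sum $W_d(s)\le c_d(s,t)+g_d(t)$ along a minimizer of $f_d$. This gives
$$\mathbb E\Big[\sum_kc_d^0(\sigma_k,\sigma_{k+1})+ON_a\Big]\le W_d(0)\le\bar W_d.\tag{17}$$
In particular $\mathbb EN_a<\infty$, so $\gamma_a^*$ is a renewal strategy. By Lemma 2 and symmetry, it suffices to show that $G_a\ge W_a(0)$ and $G_d\le W_d(0)$ for every reply to $\gamma_a^*$.

The right inequality in (16) gives, for every realization,
$$R_a(\tau_j,\tau_{j+1};v_a^{\tau_j})+O\mathbf 1_{\{\tau_{j+1}<T\}}\ge W_a(\tau_j)-W_a(\tau_{j+1}).$$
Summing over $j$ and using (10) yields $G_a\ge W_a(0)$.

For the other bound, condition on $\sigma_0,\dots,\sigma_k$, with $\sigma_k=s<T$. Consider the auxiliary play in which the attacker's schedule is cut off after $\sigma_k$, with the same noises, plan seeds and defender strategy and seed. Let $\tilde e,\tilde v$ denote $e_d,v_d$ in that play. They are independent of $\sigma_{k+1}$. The two plays agree before $\sigma_{k+1}$, because the attacker's control does not use its future observation times. With $\bar\mu(t)=\mu_d^s((t,T])$, it follows that
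$$\mathbb E\int_s^{\sigma_{k+1}}\big(|L_de_d|^2-|v_d|^2\big)dt=\mathbb E\int_{\{\bar\mu>0\}}\bar\mu\,\big(|L_d\tilde e|^2-|\tilde v|^2\big)dt.\tag{18}$$
For almost every value of the conditioning, this agreement also shows that the auxiliary play is almost surely defined wherever $\bar\mu>0$, and that both terms on the right are finite.

The set $\{\bar\mu>1/n\}$ is an initial part of $[s,T]$, and $\tilde v\mathbf 1_{\{\bar\mu>1/n\}}$ is a plan from $s$. For any plan, Fubini's theorem gives
$$\int R_d(s,r;v)\,\mu_d^s(dr)=\mathbb E\int_s^T\bar\mu\,(|L_de|^2-|v|^2)\,dt .$$
Apply the left inequality in (16) to the truncated plan, discard the nonnegative contribution of $\{\bar\mu\le1/n\}$, and let $n\to\infty$. This bounds (18) by $W_d(s)-\int g_d\,d\mu_d^s$. Removing the conditioning and summing over $k$ gives $G_d\le W_d(0)$. ∎

**Remark 2.** The plan $v_p^s$ secures $W_p(s)$ against every possible next observation time. In the present model, this resolves the dilemma noted in [6]. Solvability of (11) is not assumed. Two qualitative conclusions of [1] remain true: the observation problems of the two players decouple, and neither depends on the asset's trajectory, which enters only through $b$ and $J_0$.

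### C. The Number of Observations and the Covert Game

Call $p$ *nondegenerate* if $L_p(t)C_p\ne0$ for all $t\in[0,T]$. Put
$$\psi_p(t)=\int_0^t|L_p(r)C_p|\,dr,\qquad\varepsilon=\sqrt{2O}.$$

**Theorem 3.** *Let $\sigma_1,\dots,\sigma_{N_a}$ be the attacker's observation times, either under $\gamma_a^*$ or in a minimizer of $f_d$. Then $\mathbb EN_a\lesssim O^{-1/2}$ for $O\le1$. If $d$ is nondegenerate, then for all small $O$,*
$$\mathbb E\Big|N_a-\frac{\psi_d(T)}{\sqrt{2O}}\Big|\lesssim1,\qquad\mathbb E\max_k\big|\psi_d(\sigma_k)-k\sqrt{2O}\big|\lesssim\sqrt O .$$
*In that case there is also a constant $\alpha_d$ such that both $W_d(0)$ and $\bar W_d$ differ from $\psi_d(T)\sqrt{2O}+\alpha_dO$ by $\lesssim O^{3/2}$. The same statements hold with the players exchanged.*

The proof is in Appendix B.

Let $\mathcal T_p^\circ$ divide $[0,T]$ into $\lceil\psi_{\bar p}(T)/\varepsilon\rceil$ gaps with equal increments of $\psi_{\bar p}$. Let $\gamma_a^\circ$ observe on $\mathcal T_a^\circ$ and use the certainty-equivalent law of [1],
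$$u_a=-B_a'(K_{aa}x_a+K_{ad}\hat x+b_a),\qquad\dot{\hat x}=A_d\hat x+B_dB_d'(K_{da}x_a+K_{dd}\hat x+b_d),\tag{19}$$
with $\hat x$ set to $x_d$ at time $0$ and on $\mathcal T_a^\circ$. Define $\gamma_d^\circ$ symmetrically. Neither strategy uses alerts.

**Theorem 4.** *Suppose that both players are nondegenerate. There is a constant $\kappa$ such that, for all small $O$, $\gamma_a^\circ$ guarantees $V+\kappa O^{3/2}$ and $\gamma_d^\circ$ guarantees $V-\kappa O^{3/2}$, even against replies that use alerts. In particular, in the covert game neither player can gain more than $2\kappa O^{3/2}$ by deviating from $(\gamma_a^\circ,\gamma_d^\circ)$.*

The proof is in Appendix C. Thus the laws of [1], run on these explicit schedules, are approximately Nash when observations are cheap.

## IV. Case Studies

Consider simple motion in the plane, with $A_p=0$, $B_p=C_p=\mathrm{Id}_2$, $T=1$, no running state cost, and $\omega_a=\omega_d=1$. Put
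$$\theta=1-t,\qquad \Gamma=1+\theta+\theta^2,\qquad k_a=\theta/\Gamma,\qquad k_d=(1+\theta)/\Gamma .$$
Substitution in (3) gives $K_{aa}=k_a\mathrm{Id}_2$, $K_{dd}=-k_d\mathrm{Id}_2$ and $K_{ad}=\Gamma^{-1}\mathrm{Id}_2$. Since $dk_p/d\theta=\Gamma^{-2}-k_p^2$, the solution of (11) on $[s,t]$ and the resulting gap cost are
$$M_p(r)=\Big(k_p(r)-\frac{k_p(t)}{1+k_p(t)(t-r)}\Big)\mathrm{Id}_2,\qquad c_p(s,t)=2\int_s^tk_p\,dr-2\log\big(1+k_p(t)(t-s)\big).$$
All intervals are regular, and $M_p(r)$ is positive definite for $r<t$ because $L_p$ is invertible. By Remark 1, the controls of [1] are not Nash for any pair of schedules.

Both players are nondegenerate, with $\psi_p(1)=\sqrt2\,\pi/\sqrt{27}$. By Theorem 3, each makes $\pi/\sqrt{27\,O}$ observations, up to a bounded mean error as $O\to0$.

The random schedules in Theorem 2 cannot in general be replaced by fixed ones.

**Proposition 1.** *In this example there is a sequence of prices tending to $0$ at which $\bar W_d>W_d(0)$. At these prices, for every fixed schedule $\mathcal T$, the defender has an online strategy that yields $J\ge V+\bar W_d-W_d(0)>V$ against every reply that observes on $\mathcal T$.*

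*Proof.* As a function of $O$, $\bar W_d$ is a minimum of affine functions whose slopes are numbers of observations. Locally only finitely many slopes matter, and by Theorem 3 the optimal slope tends to infinity as $O\to0$. So there are kinks accumulating at $0$, and at each kink $f_d$ has two distinct minimizers. Suppose they agree up to $s$ and continue with $t<\tilde t\le T$.

If $W_d(0)=\bar W_d$, then along both minimizers the inequalities
$$W_d(t_i)\le R_d(t_i,t_{i+1};v_d^{t_i})+g_d(t_{i+1})\le c_d(t_i,t_{i+1})+g_d(t_{i+1})$$
are equalities. So $v_d^s$ attains both $c_d(s,t)$ and $c_d(s,\tilde t)$. By (12), $Me=\tilde Me$ on $[s,t]$, where $M,\tilde M$ solve (11) with terminal times $t,\tilde t$. Near $t$ the matrix $\tilde M-M$ is invertible, so $e$ vanishes there. This is impossible because $e$ has positive quadratic variation.

Now let the defender combine the schedule of $\gamma_d^*$ with the feedback of Theorem 1 on the gaps of $\mathcal T$. Lemma 2 gives $J=J_0+G_d-G_a$ with $G_d=f_d(\mathcal T)\ge\bar W_d$. The argument around (18) does not depend on the observer's plans, and it gives $G_a\le W_a(0)$. ∎

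## V. Conclusions

When the full-information Riccati equation is solvable and observations are detected as they occur, the DADG has an exact saddle point at every positive price. It is assembled from two independent inspection games, each solved by a convergent recursion. In the nondegenerate case the number of observations follows a square-root law, and announcing, detecting or concealing observations changes the attainable guarantees by at most order $O^{3/2}$. We have not solved the covert game exactly. Noisy observations and coupled dynamics are also not covered.

## Appendix

### A. Proof of Lemma 3

We drop the index $p$ and use two standard results.

- *Minimax* [17]. Let $\mathcal X,\mathcal Y$ be convex, with $\mathcal X$ compact Hausdorff. If a real function on $\mathcal X\times\mathcal Y$ is affine in each variable and lower semicontinuous in the first, then its $\min_{\mathcal X}\sup_{\mathcal Y}$ equals its $\sup_{\mathcal Y}\min_{\mathcal X}$.
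- *Selection* [18]. A closed subset of a product of two compact metric spaces, with nonempty sections over the first factor, contains the graph of a Borel map.

**Step 1: second moments.** Write plans in the time elapsed since $s$, as random elements of the space $\mathcal H$ of square integrable controls on $[0,T]$. Values after elapsed time $T-s$ are irrelevant.

For a plan $v$, let $U=\mathbb E[v\otimes v]$, a positive operator with $\operatorname{Tr}U=\mathbb E\int|v|^2$. Let $\int Z(\cdot,r)\,dw(r)$ be the orthogonal projection of $v$ onto Wiener integrals. Then $Z$ is a Hilbert–Schmidt operator and $U\ge ZZ^*$. By causality, $Z(r_2,r_1)=0$ for $r_1>r_2$.

Let $\mathcal M$ be the set of all pairs $m=(Z,U)$ with $Z$ causal, $U$ of trace class and $U\ge ZZ^*$. It is convex, since $\langle f,Uf\rangle-\|Z^*f\|^2$ is concave in $m$. Every $m\in\mathcal M$ arises from the centered Gaussian plan
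$$v^m=\int_0^\cdot Z(\cdot,r)\,dw(r)+\sum_i\eta_i\,(U-ZZ^*)^{1/2}\varphi_i,\tag{20}$$
where $(\varphi_i)$ is an orthonormal basis of $\mathcal H$ and the seed $(\eta_i)$ is i.i.d. standard normal.

The process $Le$, cut off at elapsed time $t-s$, equals $X_{st}v+\int Y_{st}\,dw$. The operators $X_{st}$ and $Y_{st}$ have the kernels
$$\mathbf 1_{\{r_1\le r_2\le t-s\}}L(s+r_2)\Phi(s+r_2,s+r_1)B\quad\text{and}\quad \mathbf 1_{\{r_1\le r_2\le t-s\}}L(s+r_2)\Phi(s+r_2,s+r_1)C.\tag{21}$$
Both are continuous in $(s,t)$ in the Hilbert–Schmidt norm. If $\Pi_h$ denotes multiplication by $\mathbf 1_{[0,h]}$, then
$$R(s,t;v)=\operatorname{Tr}(X_{st}^*X_{st}U)+2\langle X_{st}^*Y_{st},Z\rangle_{HS}+\|Y_{st}\|_{HS}^2-\operatorname{Tr}(\Pi_{t-s}U\Pi_{t-s}).\tag{22}$$
So $R$ depends on $v$ only through $m$. It is affine in $m$ and continuous in $(s,t)$.

The set $\mathcal M_\Lambda=\{m\in\mathcal M:\operatorname{Tr}U\le\Lambda\}$ is bounded and closed in the weak Hilbert–Schmidt topology, hence compact and metrizable. On it, the first three terms of (22) are jointly continuous in $(s,t,m)$. The last trace equals $\sum_i\langle\Pi_{t-s}\varphi_i,U\Pi_{t-s}\varphi_i\rangle$, a sum of nonnegative jointly continuous functions. Thus $R$ is jointly upper semicontinuous.

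**Step 2: continuity of $\mathcal BW$.** Fix a continuous $W\ge0$, and let $\Psi(s,m)$ be the minimum in (15). The zero plan has $\Psi\ge0$, so only plans with $\Psi\ge0$ matter. For such a plan put $\mathcal E(t)=\mathbb E\int_s^t|v|^2$. By (7), $\mathbb E|Le(t)|^2\le\kappa(1+\mathcal E(t))$, and therefore
$$\mathcal E(t)\le O+\|W\|_\infty+\kappa\int_s^t(1+\mathcal E(r))\,dr .$$
By Gronwall's inequality, the supremum in (15) may be restricted to one set $\mathcal M_\Lambda$, with $\Lambda$ independent of $s$.

Now $\Psi(s,m)$ is the minimum of $R(s,T;m)$ and of the quantities $R(s,t;m)+O+W(t)$, for $t=s+\theta(T-s)$ and $\theta\in[0,1]$. Hence $\Psi$ is jointly upper semicontinuous, and continuous in $s$ for fixed $m$. The first property shows that the supremum is attained and is upper semicontinuous in $s$. The second shows that it is lower semicontinuous. So $\mathcal BW$ is continuous and nonnegative, and it vanishes at $T$.

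**Step 3: the fixed point.** The function $(O+W)\mathbf 1_{[0,T)}$ is lower semicontinuous. The minimax theorem, applied to $\mathcal M$ and the probability laws $\mu$ on $[s,T]$, gives
$$(\mathcal BW)(s)=\min_\mu\Big[H_s(\mu)+\int_{[s,T)}(O+W)\,d\mu\Big],\qquad H_s(\mu)=\sup_{m\in\mathcal M}\int R(s,t;m)\,\mu(dt)\ge0.\tag{23}$$

The operator $\mathcal B$ is monotone. By (13) there is $\kappa_0$ with $c(s,t)\le\kappa_0(t-s)$ for $t-s\le h_0$. Put $W^+(s)=(\kappa_0+O/h_0)(T-s)$. Choosing $t=\min(s+h_0,T)$ in (15) shows that $\mathcal BW^+\le W^+$. Thus $\mathcal B^n0$ increases, $\mathcal B^nW^+$ decreases, and $\mathcal B^n0\le\mathcal B^nW^+$.

Let $\varrho=O/(O+\|W^+\|_\infty)$. Suppose that $O+W_1\ge\lambda(O+W_2)$, with $\lambda\in[0,1]$ and $W_2\le W^+$. Since $H_s\ge0$, (23) gives $\mathcal BW_1\ge\lambda\mathcal BW_2$. Hence
$$O+\mathcal BW_1\ge\lambda(O+\mathcal BW_2)+(1-\lambda)O\ge\big[\lambda+(1-\lambda)\varrho\big](O+\mathcal BW_2).$$
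Induction from $\lambda=0$ yields
$$0\le\mathcal B^nW^+-\mathcal B^n0\le(1-\varrho)^n\big(O+\|W^+\|_\infty\big).$$
The common limit $W$ is continuous, and it is a fixed point by monotonicity. The same estimate holds with any continuous nonnegative fixed point in place of $W^+$, which proves uniqueness.

**Step 4: selection.** For this $W$, consider the following two sets:

- the pairs $(s,m)\in[0,T]\times\mathcal M_\Lambda$ with $\Psi(s,m)\ge W(s)$;
- the pairs $(s,\mu)$ with $\mu([s,T])=1$ and $\int[R(s,t\vee s;m)+g(t)]\,\mu(dt)\le W(s)$ for all $m\in\mathcal M$.

Both are closed, by the semicontinuity shown above, and both have nonempty sections. Choose Borel selections $m(s)$ and $\mu^s$, and put $v^s=v^{m(s)}$. These satisfy (16).

Taking $v=v^s$ in (16) shows that $\mu^s$ is carried by the set where $R(s,t;v^s)+g(t)=W(s)$. For $s<T$ this set excludes $t=s$, since $g(s)=O+W(s)$.

It remains to check that the plans are measurable. Weak and norm Borel sets coincide in a separable Hilbert space, and the square root in (20) is a uniform limit of polynomials on $\mathcal M_\Lambda$. So $s\mapsto v^s$ is a Borel map into the separable space of square integrable progressive processes of $(w,\eta)$. It therefore has a jointly measurable version. ∎

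### B. Proof of Theorem 3

For $O\le1$, a uniform grid with $n=\lceil\max(T/h_0,O^{-1/2})\rceil$ gaps has $f_d\lesssim1/n+On\lesssim\sqrt O$, by (13). For both kinds of schedule $O\,\mathbb EN_a\le\bar W_d$, by (17) or by the definition of $f_d$. This proves the first claim.

Now let $d$ be nondegenerate, and drop the index. Since $K$ is smooth, $\zeta=\psi(t)$ is a smooth change of time. In the new variables, the integrand defining $c^0$ is smooth and equals $1$ on the diagonal. It therefore equals $1+6\beta(\zeta_1)(\zeta_2-\zeta_1)$, for a smooth function $\beta$, up to an error $\lesssim(\zeta_2-\zeta_1)^2$.

For a gap $[s,t]$ put
$$\ell=\psi(t)-\psi(s),\qquad\delta=\ell-\varepsilon,\qquad\Delta=\int_{\psi(s)}^{\psi(t)}\beta,\qquad D=c^0(s,t)+O-\varepsilon\ell-\varepsilon^2\Delta .$$
Integrating over the triangle gives $|c^0-\ell^2/2-\ell^2\Delta|\lesssim\ell^4$. Since $O=\varepsilon^2/2$ and $|\Delta|\lesssim\ell$,
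$$|D-\delta^2/2|\lesssim|\ell^2-\varepsilon^2|\,\ell+\ell^4.\tag{24}$$
Summing the definition of $D$ over the gaps of any schedule gives
$$\sum c^0+ON=\Theta+\sum D,\qquad\Theta=\varepsilon\psi(T)+\alpha O,\qquad\alpha=2\int_0^{\psi(T)}\beta-1.\tag{25}$$

We claim that there are $\kappa_1,\kappa_2>0$ such that, for all small $\varepsilon$ and every gap,
$$D\ge\kappa_1\delta^2-\kappa_2\varepsilon^3\ell.\tag{26}$$
Fix a small $\ell_0>0$, independent of $\varepsilon$, and distinguish three cases.

- If $\ell\le2\varepsilon$, the right side of (24) is $\lesssim|\delta|\varepsilon\ell+\varepsilon^3\ell$. Young's inequality gives $|D-\delta^2/2|\le\delta^2/4+\kappa_2\varepsilon^3\ell$.
- If $2\varepsilon<\ell\le\ell_0$, then $\ell\le2\delta$, and the right side of (24) is $\lesssim\ell_0\delta^2$. So $D\ge\delta^2/4$.
- If $\ell>\ell_0$, then $c^0\ge\ell_0^2/4$, because $c^0$ increases with the interval. So $D\ge\ell_0^2/8$ for small $\varepsilon$, while $\delta^2\le\psi(T)^2$.

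This proves (26).

The schedule $\mathcal T_a^\circ$ has $n=\lceil\psi(T)/\varepsilon\rceil$ gaps, each with $\ell\le\varepsilon$ and $|\delta|\le\varepsilon/n$. The first case above, together with (13) and (25), gives
$$\bar W\le f(\mathcal T_a^\circ)\le\Theta+\kappa\varepsilon^3.\tag{27}$$
For the schedule of $\gamma_a^*$, (17), (25) and (26) give
$$\Theta+\kappa_1\mathbb E\sum_i\delta_i^2-\kappa_2\psi(T)\varepsilon^3\le W(0)\le\bar W .$$
For a minimizer of $f$, the left side is likewise at most $\bar W$, since $c^0\le c$. With (27), this proves the expansions of $W(0)$ and $\bar W$, and shows that $\mathbb E\sum_i\delta_i^2\lesssim\varepsilon^3$ in both cases. By the Cauchy–Schwarz inequality,
$$\mathbb E\sum_i|\delta_i|\le\big(\mathbb E(N_a+1)\big)^{1/2}\Big(\mathbb E\sum_i\delta_i^2\Big)^{1/2}\lesssim\varepsilon .$$
Finally, $\psi(\sigma_k)-k\varepsilon=\sum_{i<k}\delta_i$ for $k\le N_a+1$. This gives the estimate on the observation times, and the case $k=N_a+1$ gives the estimate on $N_a$. ∎

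### C. Proof of Theorem 4

Fix a reply to $\gamma_a^\circ$. Then $\mathbb E\sup|x_d|^2<\infty$, so the attacker's expected expenditure under the affine law (19) is finite. Likewise, $\gamma_a^\circ$ and $\gamma_d^\circ$ are replies to each other.

Put $\hat e=x_d-\hat x$ and $\nu=u_d-B_d'y_d$. The process $\hat e$ solves (7) with $p=d$ and input $\nu$, and is reset on $\mathcal T_a^\circ$. Also $u_a+B_a'y_a=L_d\hat e$. The gaps of $\mathcal T_a^\circ$ have length $\lesssim\varepsilon$, so they are regular for small $O$. By (4) and (12),
$$J=J_0+f_d(\mathcal T_a^\circ)-\mathbb E\Big[\int_0^T|\nu-B_d'M_d\hat e|^2dt+ON_d\Big].\tag{28}$$

Let $\tau_j$ be the defender's observation times. Condition on $w_d$, $\xi_d$ and the path of $w_a$ up to $\tau_j$. As in Lemma 2, this determines $\tau_{j+1}$, and the paths of $u_d$ and $x_d$ on $[\tau_j,\tau_{j+1})$. On this interval, $\nu-B_d'M_d\hat e$ is a determined function plus $-L_ax_a+B_d'M_d\hat x$.

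By linearity, $(x_a,\hat x)$ is a determined function plus $\int_{\tau_j}^t(P_1,P_2)(t,r)\,dw_a(r)$. The kernels solve
$$\partial_tP_1=F_aP_1-B_aL_dP_2,\qquad\partial_tP_2=F_dP_2+B_dL_aP_1,$$
with $P_1(r,r)=C_a$ and $P_2(r,r)=0$, and $P_2$ is reset to zero on $\mathcal T_a^\circ$. Resets do not increase norms, so $P_1$ and $P_2$ are uniformly bounded. It follows that
$$|P_2|\lesssim\min(\varepsilon,t-r),\qquad|P_1-\Phi_a(t,r)C_a|\lesssim\varepsilon(t-r).$$
Since $|M_d|\lesssim\varepsilon$, the kernel $L_aP_1-B_d'M_dP_2$ differs from $L_a\Phi_aC_a$ by $\lesssim\varepsilon(t-r)$.

A conditional second moment is at least the conditional variance. So the conditional contribution of $[\tau_j,\tau_{j+1})$ to the integral in (28) is at least
$$c_a^0(\tau_j,\tau_{j+1})-\kappa\varepsilon\ell_j^3,$$
where $\ell_j$ and $\delta_j$ are defined as in Appendix B, using $\psi_a$.

We have $\varepsilon\ell_j^3\le2\varepsilon^3\ell_j+2\varepsilon\psi_a(T)\delta_j^2$. For small $\varepsilon$, the last term is absorbed by $\kappa_1\delta_j^2$ in (26). By (25), the expectation in (28) is therefore at least $\Theta_a-\kappa\varepsilon^3$, for a new constant $\kappa$. Together with (27), this gives
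$$J-(J_0+\Theta_d-\Theta_a)\lesssim\varepsilon^3 .$$
By Theorem 3, $|V-(J_0+\Theta_d-\Theta_a)|\lesssim\varepsilon^3$. This proves the attacker's guarantee, and the defender's follows by symmetry. ∎
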